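\documentclass[11pt]{article}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{\Pi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
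\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\begin{document}

\title{\bf How Much Can Larger Blocks Slow Down\\ the Parallel Stochastic Newton Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The serial stochastic Newton method only gains from sampling larger blocks. We show that this fails for the parallel method (PSN), and we determine by how much. Suppose that each of $c$ workers enlarges its block from $\tau$ to $t=r\tau$ coordinates, with $r$ bounded away from one. Up to a factor $O(\log^3 t)$, the worst-case slowdown on quadratics is $\min\{c,\Phi\}/r$, where $\Phi=\min_{j\ge2}(\tau r^{2^j})^{1/j}$. With enough workers, doubling the blocks can therefore multiply the number of iterations by $2^{(1+o(1))\ln\tau/\ln\ln\tau}$, and never by more, whatever the dimension and the conditioning. The upper bound comes from a structure theorem: whenever PSN parallelizes well, a random principal sub-matrix of the Hessian is spectrally equivalent to a block diagonal matrix with small blocks.
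\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

This work asks whether a parallel optimization method can be harmed by more curvature information. The stochastic Newton method of Qu, Richt\'arik, Tak\'a\v{c} and Fercoq \cite{SDNA} draws $\tau$ coordinates at random and takes a Newton step in them. In the parallel stochastic Newton method (PSN) of Mutn\'y and Richt\'arik \cite{PSN}, $c$ workers do so independently and their steps are aggregated. On a quadratic, the rate of PSN is
\[
\sigma_p=\frac{c\,\sigma_1}{1+(c-1)\theta},
\]
where $\sigma_1$ and $\theta$ are the smallest and the largest eigenvalue of an expected projection. The first is the serial rate. The second measures how much the workers interfere with each other. Both increase with $\tau$, so the effect of the block size on $\sigma_p$ is not obvious.

Much is known about $\sigma_1$. It grows superlinearly in $\tau$ \cite{SDNA,SDA}, it can be far larger for random blocks than for a fixed partition \cite{Tu}, and it has a closed form under determinantal sampling \cite{MDK}. The analysis of random repartitioning in \cite{ML} averages the steps of the workers, and then only a smallest eigenvalue enters the rate.

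Less is known about $\theta$. For $\tau=1$ it is, up to normalization, the spectral radius which limits the Shotgun algorithm \cite{Shotgun}. For larger blocks, \cite{PSN} computes or bounds it for two classes of matrices, and bounds it through the condition number for blocks of consecutive coordinates. Richt\'arik and Tak\'a\v{c} \cite{RT} obtain the rate $\sigma_p$ for general sketches. They treat $\theta/\sigma_1$ as a condition number, to be reduced by a good choice of the sampling. We know of no earlier work that asks whether enlarging the blocks does reduce it. Elementary estimates show that passing to blocks of size $t$ in dimension $n$ loses at most a factor $n/t$, in analogy with Demmel's bound for block Jacobi preconditioning \cite{Demmel}. They leave open whether the loss is bounded independently of $n$.

\subsection{Contributions}

Our main contribution is the \emph{worst-case slowdown of PSN} caused by enlarging the blocks by a factor bounded away from one. We find it for every initial block size and every number of workers, up to a logarithmic factor (Theorem~\ref{thm:main}). We count iterations only, so the higher cost of a large block is not charged. Even so, an increase of the block size by one percent can cost a factor $2^{(1+o(1))\ln\tau/\ln\ln\tau}$, and the constant in this exponent is exact.

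The upper bound rests on a \emph{splitting theorem} for random sub-matrices (Theorem~\ref{thm:split}). For example, if $\theta\le\tau^{-\alpha}$, then with high probability a sampled block is within a factor of two of a block diagonal matrix whose blocks have size at most $2^{\lfloor1/\alpha\rfloor}$. The closest results are those on the conditioning of random subdictionaries \cite{Tropp08,CD} and of random block subdictionaries \cite{BDC}. They assume that the columns, or groups of columns fixed in advance, are incoherent. We assume no incoherence, and the groups are found from the sample.

The lower bound uses a new class of \emph{cascade matrices}. Its simplest member shows that PSN can be $\Omega(\sqrt n)$ times slower than the parallel coordinate descent method (PCDM) \cite{PCDM}. The advantage over PCDM reported in \cite{PSN} thus does not extend to all matrices.

\subsection{Notation}

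\paragraph{Vectors and matrices.}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, and $\norm{\cdot}$ for the Euclidean and spectral norms. Matrices are bold, and $\preceq$ is the semidefinite order.

\paragraph{Sub-matrices and projections.}
Let $\bM\succ0$ be $n\times n$, with diagonal part $\bD$. For $S\subseteq[n]$, the matrix $\bM_S$ agrees with $\bM$ on $S\times S$ and vanishes elsewhere. The matrix $(\bM_S)^{-1}$ is obtained by inverting that block in place. Then
\[
\bP_S\eqdef\bM^{1/2}(\bM_S)^{-1}\bM^{1/2}
\]
is the orthogonal projection onto $V_S\eqdef\operatorname{span}\{\bM^{1/2}e_i:i\in S\}$. We set $\bP_\emptyset=0$.

\section{Assumptions and Samplings}

\subsection{Objective function}

We work with quadratics. For them $\sigma_p$ is the actual rate of the method, up to a constant (Proposition~\ref{prop:true}).

\begin{assumption}[Quadratic objective]
The function $f:\R^n\to\R$ is quadratic, with Hessian $\bM\succ0$ and minimizer $x^*$.
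\end{assumption}

\subsection{Samplings}

\begin{definition}
The $\tau$-nice sampling $\hat S_\tau$ is a uniformly random subset of $[n]$ of size $\tau$. The Bernoulli sampling $\hat B_t$ contains each index independently with probability $t/n$.
\end{definition}

For $1\le\tau\le n$ put
\[
\bW(\tau)\eqdef\E[\bP_{\hat S_\tau}],\qquad
\sigma_1(\tau)\eqdef\lambda_{\min}(\bW(\tau)),\qquad
\theta(\tau)\eqdef\lambda_{\max}(\bW(\tau)).
\]
The projection $\bP_S$ increases with $S$ and has trace $|S|$. Hence, for $\tau\le t$,
\begin{equation}\label{eq:basic}
0\prec\tfrac1n\bM^{1/2}\bD^{-1}\bM^{1/2}=\bW(1)\preceq\bW(\tau)\preceq\bW(t),
\qquad \sigma_1(\tau)\le\frac\tau n\le\theta(\tau)\le1.
\end{equation}
A fixed set of size $s$ lies in $\hat S_\tau$ with probability $\pi_s(\tau)\eqdef\prod_{i=0}^{s-1}\frac{\tau-i}{n-i}$. Since $\prod_{i<s}(1-i/\tau)\ge1-s(s-1)/(2\tau)$, we have
\begin{equation}\label{eq:pi}
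\pi_s(\tau)\le(\tau/n)^s,\qquad\text{and}\qquad
\pi_s(\tau)\ge\tfrac12(\tau/n)^s\quad\text{if } s(s-1)\le\tau.
\end{equation}
A binomial variable with integer mean $t$ has median $t$ \cite{KB}. So every non-negative set function $F$ that is non-decreasing under inclusion satisfies
\begin{equation}\label{eq:median}
\E[F(\hat S_t)]\le2\,\E[F(\hat B_t)].
\end{equation}

\section{The Algorithm and the Main Results}

\subsection{The parallel method}

PSN with $c$ workers, block size $\tau$ and aggregation parameter $b>0$ is the iteration
\begin{equation}\label{eq:psn}
x^{k+1}=x^k-\frac1b\sum_{i=1}^c(\bM_{S_i^k})^{-1}\nabla f(x^k),
\end{equation}
where the sets $S_i^k$ are independent copies of $\hat S_\tau$. By \cite[Theorem 2]{PSN}, the choice $b=1+(c-1)\theta(\tau)$ gives $\E[f(x^k)-f(x^*)]\le(1-\sigma_p)^k(f(x^0)-f(x^*))$, with
\[
\sigma_p=\sigma_p(\tau,c)\eqdef\frac{c\,\sigma_1(\tau)}{1+(c-1)\theta(\tau)}.
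\]
No other $b$ does much better. This follows from the evolution of the mean iterate, which was described in \cite{RT}.

\begin{proposition}\label{prop:true}
Let $b>0$ and $s\in(0,1]$. Suppose that \eqref{eq:psn} satisfies $\E[f(x^k)-f(x^*)]=O((1-s)^k)$ for every $x^0$. Then $s\le8\sigma_p(\tau,c)$.
\end{proposition}

\begin{proof}
We drop the argument $\tau$. Let $y^k=\bM^{1/2}(x^k-x^*)$, so that $f(x^k)-f(x^*)=\frac12\norm{y^k}^2$ and $y^{k+1}=(\bI-\frac1b\sum_i\bP_{S^k_i})y^k$. Then
\[
\E\big[\norm{y^{k+1}}^2\mid y^k\big]
=\Big\langle y^k,\Big(\bI-\tfrac{2c}{b}\bW+\tfrac{c}{b^2}\bW+\tfrac{c(c-1)}{b^2}\bW^2\Big)y^k\Big\rangle .
\]
This is at least $\norm{y^k}^2$ when $b\le\frac12$, so $b>\frac12$. Next, $\E\norm{y^k}^2\ge\norm{\E y^k}^2$ and $\E y^k=(\bI-\frac cb\bW)^ky^0$. A top eigenvector of $\bW$ shows that $b>c\theta/2$. A bottom eigenvector shows that $1-s\ge(1-c\sigma_1/b)^2$. Thus $s\le2c\sigma_1/b\le4c\sigma_1/\max\{1,c\theta\}\le8\sigma_p$.
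\end{proof}

\subsection{Worst-case slowdown}

For integers $1\le\tau<t$ and $c\ge1$, define
\[
\Gamma(\tau,t,c)\eqdef\sup_{n\ge t}\ \sup_{\bM\succ0}\ \frac{\sigma_p(\tau,c)}{\sigma_p(t,c)},
\qquad \Gamma(\tau,t)\eqdef\sup_{c\ge1}\Gamma(\tau,t,c).
\]
By Proposition~\ref{prop:true}, these quantities change by a factor of at most $8$ if $\sigma_p$ is replaced by the actual rate under the best $b$.

\begin{theorem}\label{thm:main}
For every $r_0>1$ there is a constant $C$ with the following property. Let $\tau,t,c$ be positive integers with $r\eqdef t/\tau\ge r_0$, and let
\begin{equation}\label{eq:Phi}
\Phi\eqdef\min_{j=2,3,\dots}\big(\tau\,r^{2^j}\big)^{1/j}.
\end{equation}
Then
\[
\frac{\min\{c,\Phi\}}{C\,r}\ \le\ \Gamma(\tau,t,c)\ \le\ \frac{\min\{c,\ C(1+\ln t)^3\,\Phi\}}{r}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item For fixed $r>1$ and $\tau\to\infty$,
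\[
\Gamma(\tau,\lceil r\tau\rceil)=2^{(1+o(1))\ln\tau/\ln\ln\tau}.
\]
\item For fixed $\alpha>0$ and $\tau\to\infty$,
\[
\Gamma(\tau,\lceil\tau^{1+\alpha}\rceil)=\tau^{g(\alpha)+o(1)},\qquad
g(\alpha)=\min_{j\ge2}\frac{1+2^j\alpha}{j}-\alpha .
\]
\item $\Gamma(1,t)=\Theta(t)$.
\end{enumerate}
\end{corollary}

The exponent $g$ is piecewise linear, with infinitely many breakpoints $\alpha=\frac14,\frac1{16},\frac1{48},\dots$. Both results are proved in Appendix~\ref{app:main}.

\subsection{Splitting of a sampled block}

We say that $S\subseteq[n]$ \emph{splits into parts of size at most $s$} if it has a partition $T_1,\dots,T_q$ with $|T_i|\le s$ and
\[
\tfrac12\sum_i\bM_{T_i}\preceq\bM_S\preceq\tfrac32\sum_i\bM_{T_i}.
\]

\begin{theorem}\label{thm:split}
Let $j\ge1$ be an integer, $K=2^j$, $K^2\le\tau\le t\le n$ and $r=t/\tau$. Put
\[
\ell\eqdef1+\ln t,\qquad \beta\eqdef100K\ell^2\theta(\tau),\qquad
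\varepsilon\eqdef700\,r^{K/2}\beta+4\tau r^K\beta^j.
\]
Then $\theta(t)\le\varepsilon$. Moreover, $\hat S_t$ splits into parts of size at most $K/2$ with probability at least $1-\varepsilon$.
\end{theorem}

Taking $t=\tau$ and $j=\lfloor1/\alpha\rfloor+1$ gives the statement announced in the introduction.

\begin{corollary}
Fix $\alpha>0$. If $\theta(\tau)\le\tau^{-\alpha}$, then $\hat S_\tau$ splits into parts of size at most $2^{\lfloor1/\alpha\rfloor}$ with probability $1-o(1)$ as $\tau\to\infty$, uniformly in $n$ and $\bM$.
\end{corollary}

\section{Complexity Analysis}

We first prove Theorem~\ref{thm:split}. The sampled coordinates are grouped into clusters, starting from singletons and merging two groups whenever their subspaces are far from orthogonal. Each doubling of the size of a cluster reduces the expected number of clusters by a factor $\beta$, so large clusters are rare. The small clusters turn out to be jointly almost orthogonal. Finally, a cluster of size $s$ becomes only about $r^s$ times more likely when the block grows by a factor $r$.

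In Sections~\ref{sec:clusters}--\ref{sec:split} we keep the notation of Theorem~\ref{thm:split} and write
\[
\theta=\theta(\tau),\qquad \delta=\frac1{10\ell},\qquad \gamma=r^{K/2}\beta,\qquad p=\frac tn .
\]
Note that $\beta=K\theta/\delta^2$. If $\gamma>1/240$, then $\varepsilon>1$ and there is nothing to prove. Since $p\le r\theta$ by \eqref{eq:basic}, we may therefore assume that
\begin{equation}\label{eq:standing}
\gamma\le\tfrac1{240},\qquad \beta\le\tfrac12,\qquad \theta\le\tfrac1{16},\qquad Kp\le\tfrac12 .
\end{equation}

\subsection{Clusters}\label{sec:clusters}

\begin{definition}
Two sets $A,B\subseteq[n]$ are \emph{linked} if $\norm{\bP_A\bP_B}>\delta$. The \emph{clusters} form the smallest family of sets which contains all singletons and contains the union of any two of its members that are linked. The \emph{components} of a set $S$ are the maximal clusters contained in $S$.
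\end{definition}

Sets that intersect are linked, and so are supersets of linked sets. The family of clusters is deterministic: it depends only on $\bM$ and $\delta$.

\begin{lemma}\label{lem:clusters}
\begin{enumerate}
\item The components of $S$ partition $S$, and no two of them are linked. If $T$ is one of them, then the components of $S\setminus T$ are the remaining ones.
\item A cluster $T\subseteq S$ that is not a component of $S$ is linked to $S\setminus T$.
\item Let $a\ge\frac12$. A cluster of size greater than $a$ contains a cluster with size in $(a,2a]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Every element lies in a component. Two distinct components cannot be linked, because their union would be a larger cluster. In particular they are disjoint. Every cluster inside $S\setminus T$ lies in a component of $S$ other than $T$, which gives the last claim.

2. Call a set $T'$ connected if $A$ and $T'\setminus A$ are linked whenever $\emptyset\ne A\subsetneq T'$. Singletons are connected. If $T_1$ and $T_2$ are connected and linked, then $T_1\cup T_2$ is connected. Indeed, a bipartition of the union either divides $T_1$, or divides $T_2$, or separates $T_1$ from $T_2$. So all clusters are connected. Now apply this to the component $T'\supsetneq T$, with $A=T$.

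3. Take a smallest cluster $T'$ of size greater than $a$ inside the given one. If it is a singleton, then $|T'|\le2a$. Otherwise, by minimality of the family of clusters, $T'$ is a union of two strictly smaller clusters. Each of them has size at most $a$.
\end{proof}

\subsection{Sampling lemmas}

\begin{lemma}\label{lem:isolated}
For every cluster $T$ with $|T|\le K$,
\[
\Prob\big(T\text{ is not a component of }\hat S_\tau\ \big|\ T\subseteq\hat S_\tau\big)\le\frac{|T|\theta}{\delta^2}=\frac{|T|}{K}\beta .
\]
\end{lemma}

\begin{proof}
Given $T\subseteq\hat S_\tau$, the set $R=\hat S_\tau\setminus T$ is a uniform subset of $[n]\setminus T$ of size $\tau-|T|$. The same law is obtained by drawing an unconditioned $\tau$-nice set $S'$ and then a uniform subset of $S'\setminus T$ of that size. Hence $\E[\bP_R]\preceq\bW(\tau)\preceq\theta\bI$, and
\[
\E\norm{\bP_T\bP_R}^2\le\E\tr(\bP_T\bP_R)\le|T|\theta .
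\]
Markov's inequality and Lemma~\ref{lem:clusters}(2) finish the proof.
\end{proof}

\begin{lemma}[Large clusters are rare]\label{lem:count}
Let $N_i$ be the expected number of clusters in $\hat S_\tau$ with size in $(2^{i-1},2^i]$. Then $N_j\le\tau\beta^j$.
\end{lemma}

\begin{proof}
We have $N_0=\tau$. Let $1\le i\le j$. By Lemma~\ref{lem:isolated}, the expected number of \emph{components} with size in $(2^{i-1},2^i]$ is at least $N_i/2$. By Lemma~\ref{lem:clusters}(3), each such component strictly contains a cluster with size in $(2^{i-2},2^{i-1}]$, and this cluster is not a component. Components are disjoint, so different components give different clusters. By Lemma~\ref{lem:isolated} again, the expected number of clusters in this smaller range which are not components is at most $\frac\beta2N_{i-1}$. Hence $N_i\le\beta N_{i-1}$.
\end{proof}

\begin{lemma}[Small clusters are spread out]\label{lem:spread}
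Let $1\le s\le K$, and let $\bY_s$ be the sum of $\bP_T$ over all clusters of size $s$. Then $L_s\eqdef\pi_s(\tau)\norm{\bY_s}\le16\theta$.
\end{lemma}

\begin{proof}
Assume that $L_s>0$, and let $x$ be a unit top eigenvector of $\bY_s$. Let $\cC_s(S)$ be the family of components of $S$ of size $s$, and put
\[
z(S)=\sum_{T\in\cC_s(S)}\bP_Tx\ \in V_S,\qquad \phi=\max_{0\le m\le\tau}\E\norm{z(\hat S_m)}^2 .
\]
Lemma~\ref{lem:isolated} gives $\E\ip{x}{z(\hat S_\tau)}\ge L_s/2$. Since $\ip{x}{z(S)}=\ip{\bP_Sx}{z(S)}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:Ls}
L_s^2/4\le\theta\phi .
\end{equation}
In particular $\phi>0$, so the maximum is attained at some $m\ge s$. By Lemma~\ref{lem:clusters}(1), we have $z(S)=\bP_Tx+z(S\setminus T)$ for $T\in\cC_s(S)$. Therefore
\[
\norm{z(S)}^2=\sum_{T\in\cC_s(S)}\Big(\norm{\bP_Tx}^2+\ip{\bP_Tx}{\bP_Tz(S\setminus T)}\Big).
\]
Take $S=\hat S_m$. The terms $\norm{\bP_Tx}^2$ have expected sum at most $L_s$. By Cauchy--Schwarz, $\phi\le L_s+\sqrt{L_sQ}$, where
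\[
Q=\E\sum_{T\in\cC_s(\hat S_m)}\norm{\bP_Tz(\hat S_m\setminus T)}^2
\le\binom nm^{-1}\sum_{|S'|=m-s}\ip{z(S')}{\bY_sz(S')}
\le\frac{\binom n{m-s}}{\binom nm}\norm{\bY_s}\,\phi .
\]
Here we substituted $S'=S\setminus T$ and then summed over all clusters $T$ of size $s$. As $s\tau/n\le\frac12$,
\[
\frac{\binom n{m-s}}{\binom nm}\le\frac{\tau(\tau-1)\cdots(\tau-s+1)}{(n-\tau)^s}
\le\frac{\pi_s(\tau)}{(1-\tau/n)^s}\le2\pi_s(\tau).
\]
Thus $\phi\le L_s+L_s\sqrt{2\phi}\le L_s+L_s^2+\phi/2$, that is, $\phi\le2L_s+2L_s^2$. Now \eqref{eq:Ls} gives $L_s\le8\theta+8\theta L_s\le8\theta+L_s/2$.
\end{proof}

\subsection{Conditioning of the components}

We now pass to the larger block. Let $\cF$ be the family of clusters of size at most $K/2$, and let $\cC$ be the random family of components of $\hat B_t$ that belong to $\cF$. Put $q_T=2p^{|T|}\le1$. By \eqref{eq:pi},
\begin{equation}\label{eq:transfer}
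p^s\le2r^s\pi_s(\tau)\qquad(s\le K).
\end{equation}
Lemma~\ref{lem:spread} then gives
\begin{equation}\label{eq:L}
\Big\lVert\sum_{T\in\cF}q_T\bP_T\Big\rVert\le\sum_{s=1}^{K/2}4r^sL_s\le L\eqdef32Kr^{K/2}\theta=\frac{0.32\,\gamma}{\ell^2}.
\end{equation}

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp12} in the following form. If independent positive semidefinite $d\times d$ matrices have norm at most $R$, and their expected sum has norm at most $L$, then their sum has norm at least $\ell R$ with probability at most $d\,(\ee L/(\ell R))^\ell$. The components are not independent, but they obey the same bound.

\begin{lemma}\label{lem:chernoff}
Fix $\cA\subseteq\cF$ and condition on $\cC\cap\cA$. For $T\in\cF\setminus\cA$, let $\bX_T$ be $d\times d$ matrices determined by $\cC\cap\cA$, with $0\preceq\bX_T\preceq R\,\bI$ and $\norm{\sum_Tq_T\bX_T}\le L$. Then, conditionally,
\[
\Prob\Big(\Big\lVert\sum_{T\in\cC\setminus\cA}\bX_T\Big\rVert\ge\ell R\Big)\le d\Big(\frac{\ee L}{\ell R}\Big)^\ell .
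\]
\end{lemma}

\begin{proof}
Fix $T\in\cF$. On the sets $S$ having $T$ as a component, the map $S\mapsto S\setminus T$ is injective and preserves all other components. Moreover,
\[
\frac{\Prob(\hat B_t=S)}{\Prob(\hat B_t=S\setminus T)}=\Big(\frac p{1-p}\Big)^{|T|}\le q_T,
\]
because $Kp\le\frac12$. So, given any event determined by $\cC\setminus\{T\}$, the probability that $T\in\cC$ is at most $q_T$. Reveal the indicators of $T\in\cC$, for $T\notin\cA$, one at a time. They can be coupled to lie below independent Bernoulli variables $\chi_T$ with means $q_T$. It remains to apply the matrix Chernoff bound to $\sum_T\chi_T\bX_T$.
\end{proof}

Let the columns of $\bU_T$ be an orthonormal basis of $V_T$. Let $\bU$ be the concatenation of the matrices $\bU_T$, $T\in\cC$. Put $\bH=\bU^\top\bU-\bI$ and $h=\norm{\bH}$, with $h=0$ if $\cC$ is empty. The next proof adapts the decoupling argument used for random subdictionaries \cite{Tropp08,CD}.

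\begin{lemma}\label{lem:gram}
$\Prob(h>\frac12)\le348\gamma$.
\end{lemma}

\begin{proof}
Call $T\in\cC$ \emph{crowded} if $\norm{\sum_{T'\in\cC\setminus\{T\}}\bU_T^\top\bP_{T'}\bU_T}\ge\ell\delta^2$. For a fixed $T\in\cF$, apply Lemma~\ref{lem:chernoff} with $\cA=\{T\}$ and $R=\delta^2$. Take $\bX_{T'}=\bU_T^\top\bP_{T'}\bU_T$ if $T'$ is not linked to $T$, and $\bX_{T'}=0$ otherwise. The hypotheses hold by \eqref{eq:L}. Since distinct components are not linked, we get
\[
\Prob(T\text{ is crowded}\mid T\in\cC)\le|T|\,(100\ee\ell L)^\ell .
\]
As $\E\sum_{T\in\cC}|T|\le t$, some member of $\cC$ is crowded with probability at most $t(100\ee\ell L)^\ell$.

Next, colour each member of $\cF$ red or blue by independent fair coins, independently of $\hat B_t$. Let $\bU_{\rm r}$ and $\bU_{\rm b}$ be the red and blue parts of $\bU$. Put $Y=\norm{\bU_{\rm r}^\top\bU_{\rm b}}\le h$, with $Y=0$ if one part is empty. The diagonal blocks of $\bH$ vanish. Keeping only the blocks whose row and column have different colours gives a matrix of norm $Y$, whose average over the colourings is $\bH/2$. So, for fixed $\cC$, the average of $Y$ is at least $h/2$, and $Y\ge h/4$ with probability at least $\frac13$. If this happens and $h>\frac12$, then $\norm{\bU_{\rm r}}^2\le1+h\le3h$, and
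\begin{equation}\label{eq:cross}
\frac{Y^2}{\norm{\bU_{\rm r}}^2}\ge\frac h{48}>\frac1{100}=\ell^2\delta^2 .
\end{equation}

Fix the colouring, let $\cA$ be the red family, and condition on a non-empty value of $\cC\cap\cA$. For blue $T$ let $\bX_T=\bU_{\rm r}^\top\bP_T\bU_{\rm r}/\norm{\bU_{\rm r}}^2$ if this matrix has norm at most $R=\ell\delta^2$, and $\bX_T=0$ otherwise. Again $\norm{\sum_Tq_T\bX_T}\le L$ by \eqref{eq:L}. We have $\norm{\bU_{\rm r}}\ge1$ and
\[
\norm{\bU_{\rm r}^\top\bP_T\bU_{\rm r}}=\Big\lVert\sum_{T'\in\cC\cap\cA}\bU_T^\top\bP_{T'}\bU_T\Big\rVert .
\]
So if no member of $\cC$ is crowded, then no blue member of $\cC$ is truncated, and the left side of \eqref{eq:cross} equals $\norm{\sum_{T\in\cC\setminus\cA}\bX_T}$. The expected number of columns of $\bU_{\rm r}$ is at most $t$. Lemma~\ref{lem:chernoff} therefore gives
\[
\tfrac13\,\Prob\big(h>\tfrac12\text{ and no member of $\cC$ is crowded}\big)\le t(100\ee L)^\ell .
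\]
By \eqref{eq:L} and \eqref{eq:standing}, we have $100\ee\ell L\le32\ee\gamma\le1/\ee$. Adding the two estimates,
\[
\Prob(h>\tfrac12)\le4t(32\ee\gamma)^\ell\le4t\,\ee^{1-\ell}\cdot32\ee\gamma=128\ee\gamma\le348\gamma.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:split}}\label{sec:split}

If $\hat B_t$ has a component outside $\cF$, then it contains a cluster with size in $(K/2,K]$, by Lemma~\ref{lem:clusters}(3). By \eqref{eq:transfer} and Lemma~\ref{lem:count}, this has probability at most $2r^KN_j\le2\tau r^K\beta^j$. Together with Lemma~\ref{lem:gram}, we find that outside an event of probability at most
\[
\varepsilon_0\eqdef348\gamma+2\tau r^K\beta^j,
\]
the family $\cC$ partitions $\hat B_t$ and $\frac12\bI\preceq\bU^\top\bU\preceq\frac32\bI$.

The last inequality says that $\frac12\sum_T\norm{v_T}^2\le\norm{\sum_Tv_T}^2\le\frac32\sum_T\norm{v_T}^2$ for all $v_T\in V_T$, $T\in\cC$. This means exactly that $\cC$ splits $\hat B_t$. The property of splitting into parts of size at most $K/2$ passes to subsets. By \eqref{eq:median}, it fails for $\hat S_t$ with probability at most $2\varepsilon_0\le\varepsilon$.

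Outside the same event, the matrix $\bU\bU^\top=\sum_{T\in\cC}\bP_T$ has range $V_{\hat B_t}$, and its non-zero eigenvalues are at least $\frac12$. Hence $\bP_{\hat B_t}\preceq2\sum_{T\in\cC}\bP_T$ there, while $\bP_{\hat B_t}\preceq\bI$ always. By \eqref{eq:L}, $\E[\bP_{\hat B_t}]\preceq(2L+\varepsilon_0)\bI$. Applying \eqref{eq:median} to $F(S)=\norm{\bP_Sx}^2$ gives $\theta(t)\le4L+2\varepsilon_0\le\varepsilon$. \qed

\subsection{Parallelization parameters}

Two simpler estimates complete the tools for the upper bound. The first covers small initial blocks.

\begin{lemma}\label{lem:small}
For $1\le t\le n$, we have $\theta(t)\le4t^2\theta(1)$.
\end{lemma}

\begin{proof}
Let the columns of $\bU$ be the normalized vectors $\bM^{1/2}e_i$, $i\in\hat S_t$, and let $\bH=\bU^\top\bU-\bI$. If the Frobenius norm $\norm{\bH}_F$ is at most $\frac12$, then $\bP_{\hat S_t}\preceq2\bU\bU^\top$. So in all cases
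\[
\bP_{\hat S_t}\preceq2\bU\bU^\top+4\norm{\bH}_F^2\,\bI .
\]
We have $\E[\bU\bU^\top]=t\bW(1)$. Also, $\E\norm{\bH}_F^2$ is $t(t-1)$ times the average of $\tr(\bP_{\{i\}}\bP_{\{i'\}})$ over $i\ne i'$. Including the pairs $i=i'$ can only increase this average, and turns it into $\tr(\bW(1)^2)\le\theta(1)$. Hence $\theta(t)\le(2t+4t(t-1))\theta(1)$.
\end{proof}

The second is the superlinear speedup of the serial method \cite{SDNA,SDA}. We need it between two arbitrary block sizes, and include a proof of this form.

\begin{lemma}\label{lem:serial}
For $1\le\tau\le t\le n$, we have $\sigma_1(t)\ge\frac t\tau\,\sigma_1(\tau)$.
\end{lemma}

\begin{proof}
It suffices to treat $t=\tau+1$. Write $\bW=\bW(\tau)$. For $y\in\R^n$ and $|S|=\tau+1$, let $v(S)\in V_S$ be the average of $\bP_Ty$ over the subsets $T\subset S$ of size $\tau$.

Draw two such subsets of $\hat S_{\tau+1}$ independently. The transition matrix from the first to the second is $((n-\tau)\bI+\bA)/((\tau+1)(n-\tau))$, where $\bA$ is the adjacency matrix of the Johnson graph $J(n,\tau)$. The second largest eigenvalue of $\bA$ is $(\tau-1)(n-\tau-1)-1$ \cite[Section 9.1]{BCN}. That of the transition matrix is thus $\lambda=\frac{\tau(n-\tau-1)}{(\tau+1)(n-\tau)}$, and
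\[
\E\norm{v(\hat S_{\tau+1})}^2\le\norm{\bW y}^2+\lambda\big(\ip{y}{\bW y}-\norm{\bW y}^2\big).
\]
Now use $\norm{\bP_Sx}^2\ge2\ip{x}{v(S)}-\norm{v(S)}^2$ with $y=(\lambda\bI+(1-\lambda)\bW)^{-1}x$. Taking expectations gives $\bW(\tau+1)\succeq\bW(\lambda\bI+(1-\lambda)\bW)^{-1}$. The function $w\mapsto w/(\lambda+(1-\lambda)w)$ is non-decreasing, and $\sigma_1(\tau)\le\tau/n$. Hence
\[
\sigma_1(\tau+1)\ge\frac{\sigma_1(\tau)}{\lambda+(1-\lambda)\tau/n}=\frac{\tau+1}{\tau}\,\sigma_1(\tau).\qedhere
\]
\end{proof}

\section{Extremal Matrices and Comparison with Existing Methods}

\subsection{Cascade matrix analysis}

A block that contains two nearly parallel vectors also spans their difference. We arrange for such differences to be nearly parallel in turn, and repeat this over $j$ levels. A worker with a small block rarely reaches any given direction. With somewhat larger blocks, a constant fraction of the workers reach the same direction at the top, and they all correct the same component of the error. The sensitivity to the block size comes from iterating a threshold gate, as in Valiant's probability amplification \cite{Valiant}.

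\begin{definition}[Cascade matrix]
Let $j\ge1$, $m\ge2$, $d\ge1$ and $n>dm^j$ be integers, and let $\zeta,\eta,\xi\in(0,1)$. Take $d$ disjoint complete $m$-ary trees of height $j$, whose leaves have height $0$. Take an orthonormal system consisting of a vector $u_*$ and a vector $u_v$ for each internal node $v$. Define
\[
g_v=u_*\ \text{ if $v$ is a root},\qquad
g_w=u_v+i\,\zeta\,g_v\ \text{ if $w$ is the $i$th child of $v$}.
\]
Let $\bA$ have the columns $g_w$, where $w$ runs over the leaves, and put $n'=n-dm^j$. The cascade matrix is the $n\times n$ block diagonal matrix $\bM=\bM'\oplus\bM''$, where
\[
\bM'=\bA^\top\bA+\eta\bI,\qquad \bM''=\bI-\frac{1-\xi}{n'}\mathbf 1\mathbf 1^\top\in\R^{n'\times n'},
\]
and $\mathbf 1$ is the vector of ones.
\end{definition}

The block $\bM'$ makes $\theta$ jump. The block $\bM''$ is a multiple of a $\rho$-matrix of \cite{PSN} with negative $\rho$, and it keeps $\sigma_1$ from growing much faster than the block size.

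\begin{proposition}\label{prop:cascade}
Let $\tau<t=r\tau$ and $K=2^j$. Suppose that $K(K-1)\le t$ and $n\ge dm^j+2t$. Put
\[
\mu_i(s)=\binom m2^{2^i-1}\Big(\frac sn\Big)^{2^i},\qquad
\mu=d\,\mu_j(t),\qquad
\nu=\exp\Big(m\sum_{i=0}^{j-1}2^{j-i}\mu_i(t)\Big).
\]
Then $\zeta,\eta,\xi$ can be chosen so that the cascade matrix satisfies
\[
\theta(\tau)\le2\max\{m\mu_0(\tau),\dots,m\mu_{j-1}(\tau),\,d\mu_j(\tau)\},\qquad
\theta(t)\ge\frac{\mu}{8(\mu+\nu)},\qquad
\sigma_1(t)\le2r\,\sigma_1(\tau).
\]
\end{proposition}

\begin{proof}
The matrix $\bW(s)$ is block diagonal, with blocks $\bW'(s)$ and $\bW''(s)$. We choose $\zeta$, then $\eta$, then $\xi$.

\emph{The span of a sample.}
Given $S\subseteq[n]$, call a leaf \emph{active} if it lies in $S$. Call an internal node \emph{touched} if it has an active child, and \emph{active} if it has at least two. Let $E_S$ be the span of the vectors $g_w$ of the active leaves, and let $\bQ_S$ be the orthogonal projection onto it.

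If $v$ is an active internal node, then the vectors of its active children span the same plane as $u_v$ and $g_v$. Make this replacement at every active internal node, from the bottom up. We find that $E_S$ is spanned by the following vectors:
\begin{itemize}
\item $u_v$, for each active internal node $v$;
\item $g_w$, where $w$ is the only active child of a touched node $v$ that is not active;
\item $u_*$, if some root is active.
\end{itemize}
In the second case $g_w\to u_v$ as $\zeta\to0$. So the listed vectors converge to distinct members of the orthonormal system, and
\begin{equation}\label{eq:limit}
\lim_{\zeta\to0}\bQ_S=\sum_{v\text{ touched}}u_vu_v^\top+1_{\{\text{some root is active}\}}\,u_*u_*^\top .
\end{equation}

A \emph{witness} of a node $v$ of height $i$ is the leaf set of a complete binary subtree of height $i$ rooted at $v$. There are $\binom m2^{2^i-1}$ witnesses, each of size $2^i$. The node is active exactly when $S$ contains one of them.

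\emph{Small blocks.}
Let $\omega$ be the maximum in the statement, and take $S=\hat S_\tau$. By \eqref{eq:pi}, a node of height $i$ is active with probability at most $\mu_i(\tau)$. So each direction in \eqref{eq:limit} is present with probability at most $\omega$, and we can fix $\zeta$ with $\norm{\E\bQ_{\hat S_\tau}}\le2\omega$.

The block $\bM'$ is the Gram matrix of the vectors $(g_w,\sqrt\eta\,e_w)$. Families with equal Gram matrices differ by an isometry. Hence $\norm{\bW'(s)}=\norm{\E\tilde\bQ_{\hat S_s}}$, where $\tilde\bQ_S$ projects onto the span of these vectors over the leaves in $S$. That span lies in $E_S\oplus\operatorname{span}\{e_w:w\text{ is a leaf in }S\}$. Since $\tau/n\le\omega$, we get $\norm{\bW'(\tau)}\le\max\{2\omega,\tau/n\}=2\omega$ for every $\eta$.

\emph{Large blocks.}
Let $X_i$ count the witnesses of a fixed node of height $i$ that lie in $\hat B_t$. Write $\mu_i=\mu_i(t)=\E X_i$ and $\nu_i=\E[X_i^2]/\mu_i\ge1$, so that $\nu_0=1$. The variable $X_{i+1}$ is the sum of the pairwise products of $m$ independent copies of $X_i$. Therefore
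\[
\nu_{i+1}=\nu_i^2+2(m-2)\nu_i\mu_i+\binom{m-2}2\mu_i^2\le(\nu_i+m\mu_i)^2\le\nu_i^2\,\ee^{2m\mu_i},
\]
which gives $\nu_j\le\nu$. Now let $X$ count the witnesses of all roots that lie in $\hat S_t$. By \eqref{eq:pi}, $\E X\ge\mu/2$, and $\E[X^2]$ is at most its value under $\hat B_t$, which is at most $\mu\nu+\mu^2$. Thus
\[
\Prob(u_*\in E_{\hat S_t})\ge\Prob(X>0)\ge\frac{(\E X)^2}{\E[X^2]}\ge\frac{\mu}{4(\mu+\nu)} .
\]
If $u_*=\bA y$ with $y$ supported in $S$, then $(u_*,\sqrt\eta\,y)$ lies in the range of $\tilde\bQ_S$. So $\norm{\tilde\bQ_S(u_*,0)}\to1$ as $\eta\to0$. There are finitely many sets $S$, so a small $\eta$ gives the bound on $\theta(t)$.

\emph{The second block.}
We have $\bM''\preceq\bI$ and $\lambda_{\min}(\bM'')=\xi$. Every principal sub-matrix of $\bM''$ of order at most $t\le n'/2$ is at least $\frac12\bI$. Hence $\bW''(s)\preceq\frac{2s}n\bM''$ for $s\le t$. This gives $\norm{\bW''(\tau)}\le2\omega$, which completes the bound on $\theta(\tau)$. It also gives $\sigma_1(t)\le2t\xi/n$.

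The diagonal entries of $\bM''$ are at most one, so $\bW''(1)\succeq\frac1n\bM''$ by \eqref{eq:basic}. The block $\bW'(1)\succ0$ does not depend on $\xi$. So $\sigma_1(1)\ge\xi/n$ for small $\xi$, and Lemma~\ref{lem:serial} gives $\sigma_1(\tau)\ge\tau\xi/n$.
\end{proof}

The simplest cascade consists of nearly parallel pairs. Take $j=1$, $m=2$, $d=t^2$ and $n=4t^2$. Then $m\mu_0(\tau)\le1/(2r^2)$, $d\mu_1(\tau)=1/(16r^2)$, $\mu=1/16$ and $\nu=\ee^{1/t}\le\sqrt\ee$. So for all $\tau<t$ there is a matrix of order $4t^2$ with
\begin{equation}\label{eq:pairs}
\theta(\tau)\le\frac1{r^2},\qquad \theta(t)\ge\frac1{250},\qquad \sigma_1(t)\le2r\,\sigma_1(\tau).
\end{equation}

\subsection{Theoretical comparison with PCDM}

PCDM with the $s$-nice sampling uses a diagonal matrix $\mathbf V$ such that $\E[\bM_{\hat S_s}]\preceq\frac sn\mathbf V$. It subtracts $\nabla_if(x^k)/\mathbf V_{ii}$ from each sampled coordinate, and converges with rate $\sigma_3=\frac sn\lambda_{\min}(\bM^{1/2}\mathbf V^{-1}\bM^{1/2})$ \cite[Theorem 1]{SDNA}. The serial Newton method always has $\sigma_1(s)\ge\sigma_3$ \cite[Theorem 2]{SDNA}. This comparison fails once the block is divided among workers.

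\begin{proposition}
For every $t\ge2$ there is a matrix $\bM\succ0$ of order $n=4t^2$ with the following property. PCDM with the $t^2$-nice sampling admits $\mathbf V=2\bD$, and for every $c$ its rate satisfies
\[
\sigma_3\ge\frac{\sqrt n}{2000}\,\sigma_p(t,c).
\]
\end{proposition}

For $c=t$ the two methods draw the same number of coordinates per iteration.

\begin{proof}
Take the matrix of \eqref{eq:pairs} with $\tau=1$, and put $s=t^2$ and $a=\frac{s-1}{n-1}\le\frac sn$. By \eqref{eq:basic}, $\bM\preceq n\theta(1)\bD$. Hence
\[
\E[\bM_{\hat S_s}]=\tfrac sn\big((1-a)\bD+a\bM\big)\preceq\tfrac sn\big(1+s\theta(1)\big)\bD\preceq\tfrac sn\,2\bD .
\]
Thus $\sigma_3=t^2\sigma_1(1)/2$, whereas $\sigma_p(t,c)\le\sigma_1(t)/\theta(t)\le500\,t\,\sigma_1(1)$.
\end{proof}

\section{Conclusion}

Larger blocks can slow PSN down, because they can lead many workers to the same direction. We determined the worst case up to a logarithmic factor. For a constant-factor increase of the block size, it exceeds every power of $\ln\tau$ and stays below every positive power of $\tau$. The upper bound holds for all positive definite matrices. The matrices in the lower bound are very ill-conditioned and the constants are large, so we make no claim that the slowdown is typical. The exact power of the logarithm in Theorem~\ref{thm:main} remains open.

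\begin{thebibliography}{99}\small

\bibitem{BDC} W.~U. Bajwa, M.~F. Duarte and R.~Calderbank. Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. arXiv:1309.5310, 2013.

\bibitem{Shotgun} J.~K. Bradley, A.~Kyrola, D.~Bickson and C.~Guestrin. Parallel coordinate descent for L1-regularized loss minimization. arXiv:1105.5379, 2011.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen and A.~Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{CD} S.~Chr\'etien and S.~Darses. Invertibility of random submatrices via tail decoupling and a matrix Chernoff inequality. arXiv:1103.3063, 2011.

\bibitem{Demmel} J.~Demmel. Nearly optimal block-Jacobi preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 44, 2023.

\bibitem{SDA} R.~M. Gower and P.~Richt\'arik. Stochastic dual ascent for solving linear systems. arXiv:1512.06890, 2015.

\bibitem{KB} R.~Kaas and J.~M. Buhrman. Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica}, 34:13--18, 1980.

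\bibitem{ML} C.~Mendler-D\"unner and A.~Lucchi. Randomized block-diagonal preconditioning for parallel learning. arXiv:2006.13591, 2020.

\bibitem{MDK} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. arXiv:1910.11561, 2019.

\bibitem{PSN} M.~Mutn\'y and P.~Richt\'arik. Parallel stochastic Newton method. arXiv:1705.02005, 2017.

\bibitem{SDNA} Z.~Qu, P.~Richt\'arik, M.~Tak\'a\v{c} and O.~Fercoq. SDNA: Stochastic dual Newton ascent for empirical risk minimization. arXiv:1502.02268, 2015.

\bibitem{PCDM} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. arXiv:1212.0873, 2012.

\bibitem{RT} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: algorithms and convergence theory. arXiv:1706.01108, 2017.

\bibitem{Tropp08} J.~A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris}, 346:1271--1274, 2008.

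\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012. arXiv:1004.4389.

\bibitem{Tu} S.~Tu, S.~Venkataraman, A.~C. Wilson, A.~Gittens, M.~I. Jordan and B.~Recht. Breaking locality accelerates block Gauss-Seidel. arXiv:1701.03863, 2017.

\bibitem{Valiant} L.~G. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 5:363--366, 1984.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

Constants $C_1,C_2,\dots$ depend only on $r_0$.

\paragraph{The optimal depth.}
Write $\Phi_i=(\tau r^{2^i})^{1/i}$. Since $\Phi_i\to\infty$, the minimum in \eqref{eq:Phi} is attained at some $j\ge2$. Put $K=2^j$. As $\Phi_1\ge\Phi_2$, both $\Phi_{j-1}$ and $\Phi_{j+1}$ are at least $\Phi$. The identities $\Phi_j^j=\Phi_{j-1}^{j-1}r^{K/2}$ and $\Phi_{j+1}^{j+1}=\Phi_j^jr^K$ then give
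\begin{equation}\label{eq:depth}
\Phi^j=\tau r^K,\qquad r^2\le r^{K/2}\le\Phi\le r^K .
\end{equation}
In particular $r^{(j-2)K/2}\le\tau$, so
\begin{equation}\label{eq:K}
K\le\max\{4,\ 2\ln\tau/\ln r_0\}.
\end{equation}
By \eqref{eq:K} and $\Phi\ge\tau^{1/j}$, there is $\tau_0$, depending only on $r_0$, such that $K^2\le\tau$ and $\Phi\ge7000$ whenever $\tau\ge\tau_0$. Both bounds start from the identity
\begin{equation}\label{eq:ratio}
\frac{\sigma_p(\tau,c)}{\sigma_p(t,c)}=\frac{\sigma_1(\tau)}{\sigma_1(t)}\cdot\frac{1+(c-1)\theta(t)}{1+(c-1)\theta(\tau)} .
\end{equation}

\paragraph{Upper bound.}
By Lemma~\ref{lem:serial} and \eqref{eq:basic}, the right side of \eqref{eq:ratio} is at most $\frac1r\min\{c,\theta(t)/\theta(\tau)\}$.

If $\tau<\tau_0$, then Lemma~\ref{lem:small} and \eqref{eq:depth} give $\theta(t)\le4\tau^2r^2\theta(1)\le4\tau_0^2\,\Phi\,\theta(\tau)$.

If $\tau\ge\tau_0$, then Theorem~\ref{thm:split} and \eqref{eq:depth} give $\theta(t)\le700\,\Phi\beta+4(\Phi\beta)^j$. Since also $\theta(t)\le1$, it follows that
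\[
\theta(t)\le704\,\Phi\beta=70400\,K(1+\ln t)^2\,\Phi\,\theta(\tau)\overset{\eqref{eq:K}}{\le}C_1(1+\ln t)^3\,\Phi\,\theta(\tau).
\]

\paragraph{Lower bound.}
It suffices to find a matrix with
\begin{equation}\label{eq:goal}
\theta(\tau)\le C_2/\Phi,\qquad \theta(t)\ge1/C_3,\qquad \sigma_1(t)\le2r\,\sigma_1(\tau).
\end{equation}
Indeed, \eqref{eq:ratio} is then at least
\[
\frac1{2r}\cdot\frac{c\,\theta(t)}{1+c\,\theta(\tau)}\ge\frac{\min\{c,\Phi\}}{2rC_3(1+C_2)} .
\]
If $\tau<\tau_0$, then $\Phi\le\Phi_2\le\sqrt{\tau_0}\,r^2$, and the matrix of \eqref{eq:pairs} satisfies \eqref{eq:goal}.

Let $\tau\ge\tau_0$. By \eqref{eq:depth}, the number $\Delta=\tau\Phi^{2-j}=\Phi^2r^{-K}$ lies in $[1,\Phi]$. We apply Proposition~\ref{prop:cascade} with the depth $j$ and
\[
m=\lfloor\Phi/12\rfloor,\qquad d=\lceil\Delta/12\rceil,\qquad n=\tau\binom m2 .
\]
Note that $m\ge\Phi/24$, $d\le2m$ and $m^2/3\le\binom m2\le m^2/2$.

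We check the hypotheses. First, $K(K-1)\le\tau\le t$. Second, $dm^{j-2}\le\tau/6$. For $j=2$ this holds because $\Delta=\tau\ge16$. For $j\ge3$ it holds because $d\le\Delta$ and $m^{j-2}\le\Phi^{j-2}/12$. Hence $dm^j\le\tau m^2/6\le n/2$. Third, $n/2\ge\tau\Phi^2/3456\ge2\tau\Phi\ge2t$. So $n\ge dm^j+2t$.

The choice of $n$ gives $\mu_i(\tau)=1/\binom m2$ and $\mu_i(t)=r^{2^i}/\binom m2$ for all $i$. Therefore
\[
\theta(\tau)\le\frac{4m}{\binom m2}\le\frac{288}{\Phi},\qquad
\mu=\frac{d\,r^K}{\binom m2}\ge\frac{\Phi^2}{6m^2}\ge24 .
\]
In the sum defining $\nu$, the term $i=j-1$ has $2^{j-i}r^{2^i}=2r^{K/2}$. The remaining values of $2^{j-i}r^{2^i}$ add up to at most $2Kr^{K/4}$. By \eqref{eq:depth},
\[
\ln\nu\le\frac{72}{\Phi}\big(2r^{K/2}+2Kr^{K/4}\big)\le144\big(1+Kr_0^{-K/4}\big)\le C_4 .
\]
So $\theta(t)\ge1/(8(1+\ee^{C_4}))$, and \eqref{eq:goal} holds. This proves Theorem~\ref{thm:main}. \qed

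\paragraph{Proof of Corollary~\ref{cor:main}.}
In part 1, the ratio $t/\tau$ stays in a compact subset of $(1,\infty)$. By \eqref{eq:K}, the optimal $j$ is at most $(1+o(1))\log_2\ln\tau$. Hence $\ln\Phi\ge(1-o(1))\ln\tau/\log_2\ln\tau$. The choice $j=\lfloor\log_2(\ln\tau/\ln\ln\tau)\rfloor$ in \eqref{eq:Phi} gives the matching upper bound. Thus $\Phi=2^{(1+o(1))\ln\tau/\ln\ln\tau}$, and the other factors in Theorem~\ref{thm:main} are absorbed in the $o(1)$ term.

Part 2 follows from Theorem~\ref{thm:main}, because $\Phi/r=\tau^{g(\log_\tau r)}$ and $g$ is continuous on $(0,\infty)$.

In part 3 we have $r=t$ and $\Phi=t^2$, so Theorem~\ref{thm:main} gives $\Gamma(1,t)\ge t/C$. Lemmas~\ref{lem:small} and~\ref{lem:serial}, together with \eqref{eq:ratio}, give $\Gamma(1,t)\le4t$. \qed

\end{document}
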